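\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\rm E}}
\newcommand{\var}{{\rm var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\be}{\boldsymbol{\epsilon}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Regression on a Ranked Covariate of Unknown Distribution:\\
One Rank Identifies All the Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Kim et al.\ (2017) regress stock returns on a daily list of the most discussed stocks. Their scores for the ranks, and their estimator of the correlation, require the distribution of the hidden covariate to be specified up to location and scale. We show that no such specification is needed. In each of many groups of fixed size $n\ge2$, let the responses be IID signals plus an error vector independent of the signals, and suppose that we learn only whether the first unit has the largest signal. We prove that this identifies the joint law of the differences of the signals, and hence the correlation and all $n$ scores whenever these exist. No condition is placed on either distribution. In particular, the errors may be dependent, heterogeneous and heavy-tailed, and their characteristic function may have compact support. If the characteristic function of the signal vanishes on no interval, both distributions are identified up to a shift; this condition cannot be dropped. We then give an estimator that is consistent under finite variances alone, and a closed-form estimator with rates that require no smoothness of the covariate distribution. Finally, we show that, even with normal errors and complete ranks, no finite set of moments determines the correlation and no estimator attains a polynomial rate uniformly.
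\end{abstract}

\section{Introduction}

The starting point of this paper is the data set of Kim et al.\ (2017). On each of $T=537$ trading days, it contains the returns of $n=1{,}771$ stocks and a ranked list of the $m=30$ stocks most discussed on a message board. The amount of attention that a stock receives is never reported. The purpose of the analysis is to measure how strongly this hidden covariate is correlated with the response.

The usual way to use ranks in a regression is to replace them by scores, and the conclusions are known to depend on the scores chosen (Graubard and Korn, 1987). Kim et al.\ show that the right scores are the expected standardized order statistics $\alpha_{(r:n)}$ of the covariate. In their model the mean response at rank $r$ is $\mu_Y+\rho\sigma_Y\alpha_{(r:n)}$, so the means reveal only the products $\rho\alpha_{(r:n)}$. To separate the correlation $\rho$ from the scores, they choose the location-scale family of the covariate in advance and check the choice with residual plots. Their simulations show that a wrong family can change the estimate of $\rho$ by a factor of two. This leaves a basic question: \emph{do the data determine the scores, or must they be assumed?} If all ranks are observed and $n\to\infty$, one can average over neighboring ranks (Bhattacharya, 1974; Yang, 1977). For published lists, however, $n$ and $m$ are fixed and only the number of lists grows.

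The question is then one of deconvolution in which both components are unknown. Kotlarski (1967) solves such a problem from repeated measurements with independent errors; see also Evdokimov and White (2012). Cho, Luo and Xiao (2024) and Luo (2026) use two order statistics of repeated measurements, under support or tail conditions. In our problem each unit is measured once. Delaigle and Hall (2016) use a single measurement, with symmetric errors and a signal that has no symmetric component. Pei and Shen (2017) use the observed sign of the hidden variable, under support or distributional restrictions. The closest general result is that of Gassiat, Le Corff and Leh\'ericy (2022). They identify a multivariate signal with suitably dependent components when the error has two independent blocks and the Laplace transform of the signal has order of growth less than two. One can try to apply this to the vector of ordered covariates. The growth condition, however, excludes four of the five families used by Kim et al., namely the normal, half-normal, gamma and power-law families. Independence of the errors also excludes a common market factor.

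In this paper, we answer the question for every $n\ge2$ and $m\ge1$. A single bit, which says whether a given unit is ranked first, identifies the correlation and all the scores. The covariate may have any distribution, and the error vector may have any joint distribution. Under a weak condition, which holds for all five families above, the two distributions themselves are identified. To our knowledge, these results are new even for $n=2$ and IID errors.

Section 2 states the identification theorem. Section 3 gives two estimators and a lower bound. Section 4 contains examples, and Section 5 lists the questions that remain open. The proofs are in the Appendix.

\section{Identification of the Scores}

Fix $n\ge2$. The model for one day is
\begin{equation}\label{model}
Y_j=V_j+\epsilon_j,\qquad V_j=Q(U_j),\qquad j=1,\ldots,n.
\end{equation}
Here $U_1,\ldots,U_n$ are independent and identically distributed (IID) uniform variables on $(0,1)$, and $Q$ is the quantile function of an arbitrary law $F$ on $\R$. The vector $\be=(\epsilon_1,\ldots,\epsilon_n)$ is independent of $(U_1,\ldots,U_n)$ and has an arbitrary law $G$ on $\R^n$. The units are ranked by the $U_j$, with rank one for the largest. This is the same as ranking the signals $V_j$ and breaking ties at random. We write $V_{(1:n)}\ge\cdots\ge V_{(n:n)}$ for the ordered signals, $Y_{[r:n]}$ for the response of the unit of rank $r$, and $\phi$ for the characteristic function of $F$.

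The linear model of Kim et al.\ with $\rho\ge0$ is the case in which $V_j=\mu_Y+\rho\sigma_Y(X_j-\mu_X)/\sigma_X$ and the errors are IID. More generally, $V_j$ may be any nondecreasing function of the covariate $X_j$. When the variances are finite and positive, the quantities of interest are
\[
\sigma_V^2=\var(V_1),\qquad \rho_j={\rm corr}(V_j,Y_j)=\frac{\sigma_V}{\sigma_{Y_j}},\qquad
\alpha_{(r:n)}=\frac{\E(V_{(r:n)}-\overline V)}{\sigma_V},
\]
where $\overline V$ is the average of the $V_j$. For IID errors we write $\rho$ for the common value of the $\rho_j$.

Let $B$ be the indicator that unit $1$ has rank one, and let $P_{F,G}$ be the law of $(\bY,B)$, where $\bY=(Y_1,\ldots,Y_n)$. Every top-$m$ list reveals $B$. In the linear model, the sign of $\rho$ is the sign of ${\rm cov}(Y_1,B)$, and the case $\rho<0$ reduces to (\ref{model}) on replacing $\bY$ by $-\bY$. Let $\one=(1,\ldots,1)$.

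\begin{theorem}
Let $(F,G)$ and $(\wt F,\wt G)$ be any two pairs such that $P_{F,G}=P_{\wt F,\wt G}$.
\begin{enumerate}
\item[(i)] The vector $\bV-\overline V\one$ has the same law under both pairs, and so does $\be-\overline\epsilon\one$.
\item[(ii)] If $\phi$ vanishes on no interval, there is $c\in\R$ such that $\wt F$ is the law of $V_1+c$ and $\wt G$ is the law of $\be-c\one$.
\item[(iii)] If the errors are IID under both pairs, then $(\bY,\bV-\overline V\one)$ has the same joint law under both. In this case the conclusion of (ii) also holds if the characteristic function of $\epsilon_1$ vanishes on no interval.
\end{enumerate}
\end{theorem}
\noindent Theorem 1 is proved in Appendix A.1. Since $\sigma_V^2=\E(V_1-V_2)^2/2$, part (i) answers the question of the Introduction.

\begin{corollary}
For every $n\ge2$ and $m\ge1$, the joint law of the responses and the top-$m$ list determines $\sigma_V$, the correlations $\rho_j$ and all the scores $\alpha_{(1:n)},\ldots,\alpha_{(n:n)}$, whenever they are defined.
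\end{corollary}

Part (iii) describes exactly what is identified in the model of Kim et al. The law of $(\bY,\bV-\overline V\one)$ determines that of the responses and the complete ranking. Thus one bit, a top-$m$ list, the complete ranking and the exact values of all differences $V_j-V_k$ distinguish precisely the same pairs $(F,G)$. In particular, since $V_1+\epsilon_k=Y_k+V_1-V_k$, the bit identifies everything that $n$ repeated measurements of one signal would identify.

The proof rests on a one-sided constraint. The ratio $\E(Be^{it\cdot\bY})/\E(e^{it\cdot\bY})$ does not involve $G$, but it may be defined only near $t=0$. When $B=1$, all differences $V_1-V_j$ are nonnegative, and this provides analytic continuation into half-planes without any tail condition. It yields two continuations of $\wt\phi/\phi$, one above and one below the real axis. The main step is to show that they agree on the axis, because a disagreement would force $\max_jV_j$ to have the same law as $V_1$. Positivity properties of order statistics then show that $\wt\phi/\phi$ is an exponential near the origin.

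\section{Estimation of the Correlation}

We now observe $T$ days, with $n$ and $m$ fixed. Since $\sigma_{Y_j}$ is estimated by a sample standard deviation, estimating the correlation amounts to estimating $\sigma_V$.

\subsection{An Estimator Based on the Top Rank}

Consider pairs $(F,G)$ with finite second moments, normalized so that $F$ has mean zero. Let $\wh P_T$ be the empirical law of the daily observations $(\bY^\tau,B^\tau)$, let $d$ be the bounded Lipschitz metric, and put
\[
\Delta_T(F,G)=d(P_{F,G},\wh P_T)+\Big|\E_{F,G}\|\bY\|^2-\frac1T\sum_{\tau=1}^T\|\bY^\tau\|^2\Big|.
\]
Fix a sequence of pairs that is dense for the quadratic Wasserstein distance $W_2$. Let $(\wh F,\wh G)$ be its first member at which $\Delta_T$ is within $1/T$ of the infimum over the sequence.

\begin{theorem}
Suppose that the days form a stationary ergodic sequence with marginal law $P_{F,G}$ and that $\E\|\bY\|^2<\infty$. Almost surely, the variance of $\wh F$ converges to $\sigma_V^2$ and, if $\sigma_V>0$, its scores converge to $\alpha_{(1:n)},\ldots,\alpha_{(n:n)}$. If $\phi$ vanishes on no interval, then $\wh F\to F$ and $\wh G\to G$ in $W_2$ almost surely.
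\end{theorem}
\noindent The proof is in Appendix A.2.

\subsection{An Estimator Based on Adjacent Ranks}

When $m\ge2$, there is an explicit formula. Let $D=Y_{[r:n]}-Y_{[r+1:n]}$, where $r$ is drawn independently and uniformly from $\{1,\ldots,m-1\}$. Put
\[
\chi(x)=\E e^{ixD},\qquad \theta(x)=\arcsin\frac{\Im\chi(x)}{|\chi(x)|},\qquad
s_Y^2=\frac1{n-1}\sum_{j=1}^n(Y_j-\overline Y)^2,
\]
with $\theta(x)=0$ if $\chi(x)=0$. Our conditions on the errors are stated in terms of
\[
g(x)=\frac1{n(n-1)}\sum_{j\ne k}\E\cos\{x(\epsilon_j-\epsilon_k)\},
\]
which equals $|\E e^{ix\epsilon_1}|^2$ for IID errors.

\begin{theorem}
(i) If $\E\|\bY\|^2<\infty$ and $g>0$ almost everywhere, then
\begin{equation}\label{formula}
\sigma_V^2=\E s_Y^2-\frac12\var(D)+\frac2\pi\int_0^\infty\frac{x\,\E D-\theta(x)}{x^3}\,dx .
\end{equation}
(ii) Let the days be IID. Define $\wh\sigma_V^2$ by substituting in (\ref{formula}) the average of $s_Y^2$ over the days and the empirical law of the $T(m-1)$ observed differences. Fix positive constants $C_0,c,\beta$. Uniformly over all pairs $(F,G)$ that satisfy $\E\|\bY\|^4\le C_0$ and the indicated bound for all $x$,
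\[
\wh\sigma_V^2-\sigma_V^2=
\begin{cases}
O_P\big(T^{-1/(\beta+1)}\big)&\text{if } g(x)\ge c(1+|x|)^{-\beta}\text{ and }\beta>1,\\[2pt]
O_P\big((\log T)^{-2/\beta}\big)&\text{if } g(x)\ge c\exp(-|x|^\beta/c).
\end{cases}
\]
\end{theorem}
\noindent The proof is in Appendix A.3.

The estimator uses no scores and no tuning parameter. The first two terms of (\ref{formula}) correspond to a difference-based variance estimator in the manner of Rice (1984), and the integral removes its bias exactly. Recovering a modulus from a phase is classical for minimum-phase signals (see Quatieri and Oppenheim, 1981), and Delaigle and Hall (2016) use the phase to eliminate symmetric errors. These ideas apply here because a spacing between adjacent order statistics is of minimum phase for \emph{every} parent distribution, by Lemma 1(a) of the Appendix.

\subsection{A Lower Bound}

For normal errors, Theorem 3 gives only the rate $1/\log T$. One might hope to obtain a root-$T$ rate by adding higher moments to the mean equations of Kim et al. This is impossible. Let $\mathcal N$ be the class of models in which $F$ is supported on $[0,1]$, $\sigma_V\ge1/4$, and the errors are IID $N(0,\sigma^2)$ with $1\le\sigma^2\le2$.

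\begin{theorem}
Let $n\ge2$, and suppose that all ranks are observed on $T$ IID days.
\begin{enumerate}
\item[(i)] For every $k$, there are two models in $\mathcal N$ with different values of $\rho$ under which $(Y_{[1:n]},\ldots,Y_{[n:n]})$ has the same mixed moments up to degree $k$.
\item[(ii)] For every $a>0$, we have $T^a\inf_{\wh\rho}\sup_{\mathcal N}\E|\wh\rho-\rho|\to\infty$, where the infimum is over all estimators. The same holds for $\sigma_V^2$.
\end{enumerate}
\end{theorem}
\noindent The proof is in Appendix A.4.

\section{Examples}

\paragraph{Covariates bounded on one side.} If $F$ is supported on a half-line, then, after a shift, $\phi$ is the boundary function of a bounded holomorphic function on a half-plane. It therefore vanishes on no interval. Theorem 1(ii) thus applies to all counts and frequencies, and to the uniform, gamma, half-normal and power-law families. It also applies to the normal family. If one of these laws generates the data, no translation-inequivalent signal law can reproduce them, whatever error distribution accompanies it.

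\paragraph{Exponential covariates.} Let $F$ be exponential with mean $\sigma_V$, let $m=2$, and let $g>0$. The top spacing is again exponential with mean $\sigma_V$, so $\theta(x)=\arctan(\sigma_Vx)$. Since $\int_0^\infty(x-\arctan x)x^{-3}dx=\pi/4$, the last term of (\ref{formula}) equals $\sigma_V^2/2$. Omitting it loses half of the signal variance, however large $n$ is.

\paragraph{The condition in Theorem 1(ii) cannot be dropped.} Let $f_0$ be the density with characteristic function $\phi_0(x)=(1-|x|)_+$, and let the errors be IID with density $f_0$. Fix $\omega>2n$, and let $F_b$ have density $f_0(v)\{1+\cos(\omega v+b)\}$ for $0\le b<2\pi$. Its characteristic function is
\[
\phi^{(b)}(x)=\phi_0(x)+\tfrac12e^{ib}\phi_0(x+\omega)+\tfrac12e^{-ib}\phi_0(x-\omega).
\]
These functions are distinct but agree near zero, so no two of the $F_b$ are translates of each other. The law of $(\bY,\bV-\overline V\one)$ is determined by the products $\prod_j\phi^{(b)}(s_j)\phi_0(t_j)$ with $\sum s_j=\sum t_j$. A nonzero product has $|\sum s_j|<n$. It therefore contains equally many factors $e^{ib}$ and $e^{-ib}$, and all the $F_b$ give the same data.

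\section{Conclusion}

The scores for a ranked covariate are determined by the data. They are identified, together with the correlation, by a list of length one, with no condition on the distribution of the covariate or of the error vector. What a correctly specified family provides is precision: by Theorem 4, no uniform polynomial rate is available without some restriction on the covariate.

Several questions about estimation remain open. Theorems 3 and 4 place the minimax rate for normal errors between $1/\log T$ and every power of $1/T$, but do not determine it. We do not claim that the polynomial rates of Theorem 3 are optimal. For $m=1$ and $n\ge3$, we have proved consistency, but have given neither a rate nor an efficient algorithm.

\section*{Appendix}

\subsection*{A.1 Proof of Theorem 1}

Let $\C_+$ and $\C_-$ be the open upper and lower half-planes. We use three classical facts. For (F1) and (F2), see Garnett (2007, Chapter II). Fact (F3) is M.~G.~Krein's theorem; see Rosenblum and Rovnyak (1994, Chapter 6).
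\begin{enumerate}
\item[(F1)] A holomorphic function on a half-plane or half-disc that extends continuously by zero to a real interval is identically zero. A bounded holomorphic function $f\not\equiv0$ on $\C_+$ has nonzero boundary values almost everywhere.
\item[(F2)] For such an $f$, there are a unique $\kappa\ge0$ and a unique singular measure $\sigma\ge0$ on $\R$ such that
\[
\log|f(z)|=\mathcal P[\log|f|](z)-\sum_{f(\zeta)=0}\log\Big|\frac{z-\bar\zeta}{z-\zeta}\Big|-\int\frac{\Im z}{|z-x|^2}\,d\sigma(x)-\kappa\Im z .
\]
Here $\mathcal P$ is the Poisson integral of the boundary values, and the zeros $\zeta\in\C_+$ are counted with multiplicity. If $\Re f>0$, only the first term is present.
\item[(F3)] An entire function that is a ratio of bounded holomorphic functions in each of $\C_+$ and $\C_-$ is of exponential type.
\end{enumerate}
As in Gassiat et al.\ (2022), we begin by canceling the errors near the origin and later apply Hadamard's theorem. Joining two half-plane functions along the axis is the Wiener--Hopf method.

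Let $\gamma$ be the characteristic function of $G$, and define
\[
\Phi(t)=\prod_{j=1}^n\phi(t_j),\qquad K(t)=\E\big(Be^{i\sum_jt_jV_j}\big),\qquad H_w=\Big\{t\in\R^n:\sum_jt_j=w\Big\}.
\]
If $\sum t_j=w$, then $\sum t_jV_j=wV_1-\sum_{j\ge2}t_j(V_1-V_j)$, and $V_1\ge V_j$ when $B=1$. Hence $K$ is defined, continuous and bounded by $1$ on the set of complex $t$ with $w$ real and $t_2,\ldots,t_n\in\overline{\C_-}$. For fixed $w$, with $t_1=w-\sum_{j\ge2}t_j$, it is holomorphic in those of $t_2,\ldots,t_n$ that lie in $\C_-$. Tildes refer to the pair $(\wt F,\wt G)$. Applying (F1) to one variable at a time gives the following uniqueness property.
\begin{enumerate}
\item[(U)] A linear combination of $K$ and $\wt K$ that vanishes on a nonempty relatively open subset of $H_w$ vanishes on all of $H_w$.
\end{enumerate}
The function $K$ is symmetric in $t_2,\ldots,t_n$. Let $t^{(j)}$ be $t$ with coordinates $1$ and $j$ exchanged. Exactly one unit has rank one, so
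\begin{equation}\label{sum}
\sum_{j=1}^nK(t^{(j)})=\Phi(t),\qquad t\in\R^n.
\end{equation}
We omit trailing zeros from the arguments of $K$; thus $K(s,t)=K(s,t,0,\ldots,0)$. Finally, let $\psi_r(z)=\E\exp\{iz(V_{(r:n)}-V_{(r+1:n)})\}$ for $z\in\overline{\C_+}$.

\begin{lemma}
The following statements hold for every $F$.
\begin{enumerate}
\item[(a)] $\Re\psi_r\ge0$ on $\R$ and $\Re\psi_r>0$ on $\C_+$. If $n\ge3$, then also $\Re\psi_1>0$ on $\R$.
\item[(b)] If $n\ge3$ and $z\in\overline{\C_-}$, then $K(\bar z-z,z,-\bar z)>0$.
\item[(c)] If $n\ge3$ and $z\in\overline{\C_+}$, then $K(z,-z-\sum_{j\ge3}t_j,t_3,\ldots,t_n)\ne0$ for some real $t_3,\ldots,t_n$.
\item[(d)] If $nK(x,0)=\phi(x)$ on an interval $(0,\delta)$, then $F$ is a point mass.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition on all order statistics of the $U_j$ except those of ranks $r$ and $r+1$. These two are then the ordered values of two independent uniform variables on an interval $(a,b)$. Since the cosine is even,
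\[
\Re\psi_r(x)=\E\Big|\frac1{b-a}\int_a^be^{ixQ(u)}du\Big|^2\ge0 .
\]
On $\C_+$, the function $\Re\psi_r$ is the Poisson integral of these continuous values, and $\psi_r(0)=1$, so it is positive. If $r=1$ and $n\ge3$, then $b=1$ and $a$ has a positive density on $(0,1)$. The continuous function $a\mapsto\int_a^1e^{ixQ(u)}du$ is not identically zero, so the expectation is positive.

(b) Conditioning on $U_1=u$ gives
\[
K(\bar z-z,z,-\bar z)=\int_0^1\Big|e^{-izQ(u)}\int_0^ue^{izQ(v)}dv\Big|^2u^{n-3}du .
\]
The inner integral is continuous in $u\in(0,1)$ and is not identically zero.

(c) The expression equals $\E[Be^{iz(V_1-V_2)}\exp\{i\sum_{j\ge3}t_j(V_j-V_2)\}]$. Suppose it vanishes for all real $t_3,\ldots,t_n$. By uniqueness of Fourier transforms, $\E\{Be^{iz(V_1-V_2)}W\}=0$ for every bounded function $W$ of $(V_j-V_2)_{j\ge3}$. Take $W=W_2$, where
\[
W_k=\frac{{\rm I}(V_k=\max_{j\ge2}V_j)}{\#\{j\ge2:V_j=V_k\}},\qquad \sum_{k\ge2}W_k=1 .
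\]
By symmetry, the expectation equals $\psi_1(z)/\{n(n-1)\}$. This is nonzero by (a), a contradiction.

(d) The function $nK(x,0)$ is the characteristic function of $V_{(1:n)}$. By conjugation, it equals $\phi$ on $(-\delta,\delta)$. Let $W$ be independent of the signals, with characteristic function $(1-|x|/\delta)_+$. Then $V_{(1:n)}+W$ and $V_1+W$ have the same law. The first is at least the second, so they are equal almost surely. By symmetry, $V_1=V_2$ almost surely, and $F$ is a point mass.
\end{proof}

Now suppose that $P_{F,G}=P_{\wt F,\wt G}$. Then
\begin{equation}\label{obs}
K\gamma=\wt K\wt\gamma\quad\text{and}\quad\Phi\gamma=\wt\Phi\wt\gamma\quad\text{on }\R^n .
\end{equation}
Put $h=\wt\phi/\phi$ near zero, so that $h(0)=1$ and $h(-x)=\overline{h(x)}$. For real $t$ near the origin,
\begin{equation}\label{local}
\wt K(t)=K(t)\prod_{j=1}^nh(t_j).
\end{equation}
Our main task is to prove that
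\begin{equation}\label{goal}
h(x)=e^{icx}\quad\text{near }0,\text{ for some real }c .
\end{equation}
This is clear if $F$ and $\wt F$ are both point masses. Exchanging the pairs if necessary, we assume that $F$ is not a point mass.

For real $w$ and $z\in\overline{\C_+}$, put $A_w(z)=K(z,w-z)$. This is a bounded continuous function, holomorphic in $\C_+$. Choose $\delta>0$ so small that (\ref{local}) holds on $[-3\delta,3\delta]^n$, that $|h-1|<1/4$ on $[-3\delta,3\delta]$, and that $nA_w(z)$ and $n\wt A_w(z)$ are within $1/4$ of $1$ for $|w|\le\delta$ and $|z|\le2\delta$. The ratio $M_w=\wt A_w/A_w$ is meromorphic in $\C_+$, and
\begin{equation}\label{M}
M_w(x)=h(x)h(w-x),\qquad x\in[-2\delta,2\delta],\ |w|\le\delta .
\end{equation}

\paragraph{Step 1: $h$ is analytic near zero.} Let $\ell=\log h$, using the principal branch. For $|z|<\delta$ and $|w|\le\delta$, define $L_w(z)=\log M_w(z)$ if $\Im z\ge0$, and $L_w(z)=\log M_w(w-z)$ if $\Im z\le0$. By (\ref{M}), both definitions give $\ell(x)+\ell(w-x)$ at a real point $x$. Thus $L_w(z)$ is jointly continuous and, by Morera's theorem, holomorphic in $z$. Integrating over $w$ gives
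\[
\delta\,\ell(x)=\int_0^\delta L_w(x)\,dw-\int_{-x}^{\delta-x}\ell(v)\,dv .
\]
The last integral has derivative $L_0(x)-L_\delta(x)$. Both terms therefore extend holomorphically to $|z|<\delta$. Hence $h$ extends to a holomorphic function without zeros on this disc.

\paragraph{Step 2: continuation on the two sides of the real axis.} Let $\eta=\delta/4$. On the rectangle $|\Re z|<\eta$, $0\le\Im z<\eta$, equation (\ref{M}) and (F1) give
\[
h(z+\eta)=h(z)\,M_\eta(z+\eta)/M_0(z).
\]
Iterating this relation in both directions continues $h$ to a meromorphic function $h_+$ on the strip $0<\Im z<\eta$. Likewise,
\begin{equation}\label{hminus}
h_-(z)=M_0(-z)/h_+(-z)
\end{equation}
continues $h$ to the strip $-\eta<\Im z<0$. The symmetry $h_\pm(-\bar z)=\overline{h_\pm(z)}$ holds near zero and hence throughout the strips.

Call a real point regular if both $h_+$ and $h_-$ extend continuously, with nonzero values, to a real neighborhood of it. Let $N$ be the set of the other real points. It is closed, symmetric and disjoint from $(-\eta,\eta)$. It is also a null set. Indeed, on a bounded set the continuations involve only finitely many translates and reflections of $A_0,A_\eta,\wt A_0,\wt A_\eta$, whose real zeros form a null set by (F1).

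Fix $|w|<\eta$ and let $t_1=w-\sum_{j\ge2}t_j$. By (\ref{local}) and (F1), applied to one variable at a time, the identity
\begin{equation}\label{cont}
\wt K(t)=K(t)\,h_+(t_1)\prod_{j\ge2}h_-(t_j)
\end{equation}
holds for small $t_2,\ldots,t_n\in\C_-$. Both sides are meromorphic on the connected domain $\{-\eta/n<\Im t_j<0,\ j\ge2\}$, so it holds there. Passing to the boundary, we obtain (\ref{cont}) for every real $t$ that has $|\sum t_j|<\eta$ and no coordinate in $N$.

\paragraph{Step 3: the two continuations agree on the axis.} On $\R\setminus N$, put $\lambda=h_+/h_-$ and $\xi=\wt\phi/h_-$. These functions are continuous, with $\lambda(-x)=\overline{\lambda(x)}$ and $\xi(-x)=\overline{\xi(x)}$. On $(-\eta,\eta)$ we have $\lambda=1$ and $\xi=\phi$. Using (\ref{sum}) for both pairs, together with (\ref{cont}), we obtain
\begin{equation}\label{jump}
\prod_j\xi(t_j)-\prod_j\phi(t_j)=\sum_j\{\lambda(t_j)-1\}K(t^{(j)})
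\end{equation}
for the same real $t$ as at the end of Step 2.

Suppose that $\lambda\not\equiv1$. Let $a=\inf\{x>0:x\notin N,\ \lambda(x)\ne1\}$, so that $a\ge\eta$. Let $J=(a-\eta,a)\setminus N$. Then $\lambda=1$ on $J$ and on $-J$.

Fix any $w\in(0,\eta)$. The set of $s\in(0,a+w)\setminus N$ with $\lambda(s)\ne1$ is open, nonempty and contained in $[a,a+w)$. Since $N$ is null, it contains a point $s_0$ with $s_0-w\notin N$, and then $s_0-w\in J$. Consequently, on a neighborhood $O$ of $(s_0,w-s_0)$ in $\R^2$, we have
\[
s\notin N,\qquad\lambda(s)\ne1,\qquad t\in-J,\qquad|s+t|<\eta .
\]

\emph{Case $n\ge3$.} Let $(s,t)\in O$ with $s+t=w$, and let $|x|<\eta-w$. At the point $(s,t,x,0,\ldots,0)$, equation (\ref{jump}) reads
\[
\{\xi(s)\xi(t)-\phi(s)\phi(t)\}\phi(x)=\{\lambda(s)-1\}K(s,t,x).
\]
Comparison with $x=0$ gives $K(s,w-s,x)=\phi(x)K(s,w-s)$ for $s$ near $s_0$. By (F1), this holds for all real $s$. Set $s=0$ and let $w\downarrow0$. We obtain $K(0,x)=\phi(x)/n$ for $|x|<\eta$. By (\ref{sum}), $K(x,0)+(n-1)K(0,x)=\phi(x)$, so $nK(x,0)=\phi(x)$. Lemma 1(d) now contradicts our assumption on $F$.

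\emph{Case $n=2$.} For $x,y\in J$, equation (\ref{jump}) at $(x,-y)$ gives $\xi(x)\overline{\xi(y)}=\phi(x)\overline{\phi(y)}$. Hence $\xi$ is a constant multiple of $\phi$ on $J$; if $\phi$ vanishes on $J$, this follows by taking $x=y$. By conjugation, $\xi=b\phi$ on $-J$ for a constant $b$. On $O$, equation (\ref{jump}) becomes
\[
K(s,t)=\frac{b\xi(s)-\phi(s)}{\lambda(s)-1}\,\phi(t),
\]
a function of $s$ times a function of $t$. For all sufficiently small real $u$ and $v$, it follows that
\[
K(z+u,w-z+v)\,K(z,w-z)=K(z+u,w-z)\,K(z,w-z+v)
\]
for real $z$ near $s_0$. By (F1), this holds for all real $z$.

Since $w\in(0,\eta)$ was arbitrary, $K$ has product form near every point of the square $(0,\eta/2)^2$. On this square $|2K-1|<1/4$, and $\partial_s\partial_t\log K=0$ in the sense of distributions. Thus $K$ has product form on the whole square. Together with (\ref{sum}), this gives
\[
K(s,t)+K(t,s)=\phi(s)\phi(t),\qquad K(s,t)K(t,s)=K(s,s)K(t,t)=\phi(s)^2\phi(t)^2/4 .
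\]
Therefore $K(s,t)=\phi(s)\phi(t)/2$. Letting $t\downarrow0$, we again contradict Lemma 1(d).

We conclude that $h_+=h_-$ on $\R\setminus N$.

\medskip
The next two steps show that, for each $|w|<\eta$, there are constants $C_w$ and $\kappa_w$ with
\begin{equation}\label{expo}
M_w(z)=C_we^{\kappa_wz},\qquad z\in\C_+ .
\end{equation}

\paragraph{Step 4: proof of (\ref{expo}) for $n\ge3$.} For $0<\Im z<\eta/n$, equations (\ref{hminus}) and (\ref{cont}) give
\[
h_+(2z)=h_+(z)^2\,\frac{\wt K(2z,-z,-z)}{K(2z,-z,-z)\,M_0(z)^2}.
\]
The fraction is meromorphic in $\C_+$. By repeated doubling, $h_+$ continues meromorphically to $\C_+$, and then $h_-$ continues to $\C_-$ by (\ref{hminus}). Identity (\ref{cont}) persists for all $t_2,\ldots,t_n\in\C_-$, and at boundary points to which its factors extend continuously.

Let $z_0\in\overline{\C_-}$. By Lemma 1(b), both $K$ and $\wt K$ are nonzero at $(-z_0-u,z_0,u)$ for all $u\in\C_-$ close to $-\bar z_0$. Choose such a $u$ for which $h_-(u)$ and $h_+(-z_0-u)$ are finite and nonzero. Solving (\ref{cont}) at $(-z-u,z,u)$ for $h_-(z)$ shows that $h_-$ extends continuously and without zeros to a neighborhood of $z_0$ in $\overline{\C_-}$. Thus $h_-$ is continuous and has no zeros on $\overline{\C_-}$.

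Next let $z_0\in\overline{\C_+}$, and take $t_3,\ldots,t_n$ from Lemma 1(c). Solving (\ref{cont}) at the point $(z,-z-\sum_{j\ge3}t_j,t_3,\ldots,t_n)$ for $h_+(z)$ shows that $h_+$ extends continuously near $z_0$. Lemma 1(c) for $\wt K$ gives the same conclusion for $1/h_+$.

By Step 3 and Morera's theorem, $h_+$ and $h_-$ form an entire function $h$ without zeros. The entire function $h(z)h(w-z)$ equals $\wt A_w/A_w$ on $\C_+$ and is invariant under $z\mapsto w-z$. It is therefore a ratio of bounded holomorphic functions in each half-plane, and has exponential type by (F3). Since it has no zeros, Hadamard's factorization theorem gives (\ref{expo}).

\paragraph{Step 5: proof of (\ref{expo}) for $n=2$.} Here $A_0=\psi_1/2$. By Lemma 1(a), $\arg A_0$ and $\arg\wt A_0$ are harmonic on $\C_+$, with values in $(-\pi/2,\pi/2)$. By Step 3, $M_0(x)=|h_+(x)|^2>0$ almost everywhere. The two arguments thus have the same boundary values almost everywhere, and so coincide. Hence $M_0$ is constant, and $M_0\equiv M_0(0)=1$.

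It follows that $|h_+|=1$ almost everywhere on $\R$. By (\ref{hminus}) and (\ref{cont}), $M_w(z)=h_+(z)/h_+(z-w)$ in a strip. Therefore $|M_w|=1$ almost everywhere on $\R$, and
\begin{equation}\label{cocycle}
M_w(z)M_v(z-w)=M_v(z)M_w(z-v),\qquad z\in\C_+,\quad|v|,|w|<\eta .
\end{equation}

Apply (F2) to $A_w$. Record its zeros and its singular measure in the measure $\nu_w=\sum_\zeta(\Im\zeta)\delta_\zeta+\sigma$ on $\overline{\C_+}$. Since $\log|(i-\bar\zeta)/(i-\zeta)|\ge2\Im\zeta/|i-\bar\zeta|^2$, every compact set $E$ has a constant $C_E$ such that
\[
\nu_w(E)\le C_E\big\{\mathcal P[\log|A_w|](i)-\log|A_w(i)|\big\}.
\]
As $w\to0$, we have $A_w\to A_0$ pointwise and $\log|A_w|\le0$. By Fatou's lemma, the upper limit of the expression in braces is at most its value at $w=0$. That value is zero because $\Re A_0>0$. The same argument applies to $\wt\nu_w$. Thus $\mu_w=\wt\nu_w-\nu_w$ tends to zero in total variation on compact sets.

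Let $\tau_v$ denote horizontal translation by $v$. Clearing denominators in (\ref{cocycle}) and using the uniqueness in (F2), we obtain
\[
\tau_v\mu_w-\mu_w=\tau_w\mu_v-\mu_v .
\]
For fixed $w$, it follows that $\tau_v\mu_w\to\mu_w$ in total variation on compact sets as $v\to0$. We now use the classical argument that a singular measure cannot have this property. The measure $\mu_w$ is carried by a Borel set $Z$ that meets each horizontal line in a Lebesgue null set. By Fubini's theorem, $|\tau_v\mu_w|(Z)=0$ for almost every $v$. For these $v$, we have $|\tau_v\mu_w-\mu_w|(E)\ge|\mu_w|(E)$ for every compact $E$. Hence $\mu_w=0$.

The first three terms in (F2) are therefore the same for $A_w$ and $\wt A_w$. Thus $\log|M_w(z)|$ is a constant multiple of $\Im z$, which proves (\ref{expo}).

\paragraph{Step 6: conclusion.} By (\ref{M}), $M_w(x)=M_w(w-x)$ for small real $x$, so $\kappa_w=0$ in (\ref{expo}). Hence $\ell(x)+\ell(w-x)=\ell(w)$ for small $x$ and $w$, and the holomorphic function $\ell$ is linear. Since $\ell(-x)=\overline{\ell(x)}$, we obtain (\ref{goal}).

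Replace $(\wt V_j,\wt\epsilon_j)$ by $(\wt V_j-c,\wt\epsilon_j+c)$. This changes neither the data nor the centered vectors, and makes $h=1$ near zero. By (\ref{local}) and (U), there is $\eta_0>0$ such that $\wt K=K\not\equiv0$ on $H_w$ for $|w|<\eta_0$. By (U) again, $K$ is nonzero on a dense subset of each of these hyperplanes. Equations (\ref{sum}) and (\ref{obs}) give
\begin{equation}\label{slab}
\wt\Phi=\Phi\quad\text{and}\quad\wt\gamma=\gamma\quad\text{on }H_w,\qquad|w|<\eta_0 .
\end{equation}
The case $w=0$ is part (i).

For part (ii), equation (\ref{slab}) gives
\begin{equation}\label{step}
\wt\phi(x)\overline{\wt\phi(y)}=\phi(x)\overline{\phi(y)},\qquad|x-y|<\eta_0 .
\end{equation}
If $\wt\phi(y)=\phi(y)\ne0$, then $\wt\phi=\phi$ on $(y-\eta_0,y+\eta_0)$. Starting from $y=0$ and using the density of $\{\phi\ne0\}$, we obtain $\wt\phi=\phi$ on $\R$. The set $\{\Phi\ne0\}$ is dense in $\R^n$, so (\ref{obs}) gives $\wt\gamma=\gamma$.

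For part (iii), write $\gamma(t)=\prod_j\gamma_1(t_j)$. By (\ref{slab}), equation (\ref{step}) also holds for $\gamma_1$ and $\wt\gamma_1$. The last assertion of (iii) follows as in the preceding paragraph. In general, this equation shows that $|\wt\gamma_1|=|\gamma_1|$ and that $\wt\gamma_1/\gamma_1$ is locally constant on $\{\gamma_1\ne0\}$. The characteristic function of $(\bY,\bV-\overline V\one)$ at $(t,u)$ is $\Phi(t+u-\overline u\one)\gamma(t)$. It therefore remains to prove that, for every real $w$,
\begin{equation}\label{cross}
\wt\Phi(s)\wt\gamma(t)=\Phi(s)\gamma(t),\qquad s,t\in H_w .
\end{equation}
If $\gamma$ vanishes on $H_w$, both sides are zero. Otherwise, $\gamma=b\wt\gamma\ne0$ on a nonempty relatively open subset of $H_w$, for a constant $b$. By (\ref{obs}) and (U), $\wt K=bK$ on $H_w$, and then $\wt\Phi=b\Phi$ on $H_w$ by (\ref{sum}). If $K$ vanishes on $H_w$, both sides of (\ref{cross}) are again zero. If not, $K$ is nonzero on a dense subset of $H_w$, and (\ref{obs}) gives $\gamma=b\wt\gamma$ on all of $H_w$. This proves (\ref{cross}) and the theorem. \qed

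\subsection*{A.2 Proof of Theorem 2}

Weak convergence of laws implies almost everywhere convergence of their quantile functions, and $B$ depends only on the $U_j$. Hence $(F,G)\mapsto P_{F,G}$ is weakly continuous, and $\Delta_T$ is $W_2$-continuous. By the ergodic theorem, almost surely,
\[
\Delta_T(\wh F,\wh G)\le\Delta_T(F,G)+1/T\to0 .
\]
Consequently, $P_{\wh F,\wh G}\to P_{F,G}$ weakly and
\[
n\int v^2\,d\wh F(v)+\int\|e\|^2\,d\wh G(e)\to\E\|\bY\|^2 .
\]
The sequence $(\wh F,\wh G)$ is thus tight. Let $(F^*,G^*)$ be the weak limit of a subsequence. Then $F^*$ has mean zero and $P_{F^*,G^*}=P_{F,G}$, so $n\int v^2dF^*+\int\|e\|^2dG^*=\E\|\bY\|^2$. Each of the two second moments is weakly lower semicontinuous, and their sum converges to its value at the limit. Hence each converges, and the subsequence converges in $W_2$.

The variance and the expected order statistics are $W_2$-continuous. By Theorem 1(i), they are the same for $F^*$ and $F$. If $\phi$ vanishes on no interval, Theorem 1(ii) and the zero means give $(F^*,G^*)=(F,G)$. Since this holds for every subsequential limit, the theorem follows. \qed

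\subsection*{A.3 Proof of Theorem 3}

(i) The ranking is a uniform permutation, independent of the ordered signals and of $\be$. Therefore $D=S+e$, where $S=V_{(r:n)}-V_{(r+1:n)}$ and $e$ is an independent symmetric variable with characteristic function $g$. Thus $\chi=\psi g$, where $\psi$ is the average of $\psi_1,\ldots,\psi_{m-1}$. Also,
\[
\mu:=\E D=\E S,\qquad\var(D)=\var(S)+\E e^2,\qquad\E s_Y^2=\sigma_V^2+\E e^2/2 .
\]
It suffices to show that $\var(S)=(4/\pi)\int_0^\infty\{\mu x-\theta(x)\}x^{-3}dx$.

We first check absolute convergence. Put $a_1(x)=\E\sin(xD)/x$ and $a_2(x)=\E\{1-\cos(xD)\}/x^2$, so that $|a_1|\le\E|D|$ and $0\le a_2\le\E D^2/2$. For $x^2\E D^2\le1$,
\begin{equation}\label{low}
\frac{\theta(x)-\mu x}{x^3}=\frac{\E\{\sin(xD)-xD\}}{x^3}+\Lambda\big(x,a_1(x),a_2(x)\big),
\end{equation}
where $\Lambda(x,a_1,a_2)=x^{-3}[\arctan\{xa_1/(1-x^2a_2)\}-xa_1]$ extends smoothly to $x=0$. Since
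\begin{equation}\label{sine}
\int_0^\infty|\sin(xD)-xD|\,x^{-3}dx=\pi D^2/4,
\end{equation}
the integral converges absolutely at zero. It converges at infinity because $\theta$ is bounded.

By Lemma 1(a) and (F1), $\arg\psi$ is a bounded harmonic function on $\C_+$ whose boundary values equal the odd function $\theta$ almost everywhere. So $\arg\psi=\mathcal P[\theta]$. The Cauchy--Riemann equations for $\log\psi$ at $iy$ give
\[
\frac{\E(Se^{-yS})}{\E e^{-yS}}=\frac4\pi\int_0^\infty\frac{xy\,\theta(x)}{(x^2+y^2)^2}\,dx .
\]
Since $(4/\pi)\int_0^\infty x^2y(x^2+y^2)^{-2}dx=1$, we obtain
\[
\frac1y\Big\{\mu-\frac{\E(Se^{-yS})}{\E e^{-yS}}\Big\}=\frac4\pi\int_0^\infty\frac{x\{\mu x-\theta(x)\}}{(x^2+y^2)^2}\,dx .
\]
As $y\downarrow0$, the left side tends to $\var(S)$, and dominated convergence applies on the right.

(ii) Hats denote empirical quantities, and constants depend only on $n,C_0,c,\beta$. The sample moments in (\ref{formula}) have errors $O_P(T^{-1/2})$. Choose $C_1\ge1+\E D^2$ for the whole class, and split the integral at $x_0=C_1^{-1/2}$.

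With probability $1-O(1/T)$, the empirical second moment of $D$ is at most $C_1$. Then (\ref{low}) holds on $(0,x_0]$ for both the true and the empirical law, with arguments in a fixed compact set on which $\Lambda$ is Lipschitz. We have $\E|\wh a_l(x)-a_l(x)|\le CT^{-1/2}$ for $l=1,2$ and all $x$. The integral of the first term of (\ref{low}) is the mean of a function of $D$ that is bounded by $\pi D^2/4$, by (\ref{sine}). Hence $(0,x_0]$ contributes an error $O_P(T^{-1/2})$.

It remains to bound $\int_{x_0}^\infty|\wh\theta-\theta|x^{-3}dx$. The map $u\mapsto\arcsin(\sin u)$ is $1$-Lipschitz, so $|\wh\theta-\theta|\le\pi\min(1,|\wh\chi-\chi|/|\chi|)$. Since $\E|\wh\chi-\chi|\le T^{-1/2}$, for any fixed $p\in(0,1)$,
\[
\E|\wh\theta(x)-\theta(x)|\le\pi\min\big\{1,\ T^{-p/2}g(x)^{-p}|\psi(x)|^{-p}\big\}.
\]
We control $|\psi|^{-p}$ as in Kolmogorov's inequality for conjugate functions. The harmonic function $\Re(\psi^{-p})$ is at least $\cos(p\pi/2)|\psi|^{-p}$. Being positive, it dominates the Poisson integral of its boundary values. Evaluating at $iy$ gives $\int_y^{2y}|\psi(x)|^{-p}dx\le C_p\,y\,\psi(iy)^{-p}$. Moreover,
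\[
y\psi(iy)=\frac1\pi\int\frac{y^2}{x^2+y^2}\Re\psi(x)\,dx
\]
is nondecreasing in $y$. By Jensen's inequality, it is at least $x_0e^{-x_0\mu}$ for $y\ge x_0$. It follows that
\[
\E\int_y^{2y}\frac{|\wh\theta-\theta|}{x^3}\,dx\le\frac{C_p}{y^2}\min\Big\{1,\Big(\frac{y}{\sqrt T\,\min_{[y,2y]}g}\Big)^p\Big\},\qquad y\ge x_0 .
\]
Sum over $y=2^kx_0$, $k\ge0$. In the first case, choose $p$ with $p(\beta+1)>2$. The sum is then $O(L^{-2})$, where $L=T^{1/(2\beta+2)}$. In the second case, take $L=c'(\log T)^{1/\beta}$ with $c'$ small. The terms with $y\le L$ sum to $O(T^{-p/4})$, and the others sum to $O(L^{-2})$. Markov's inequality completes the proof. \qed

\subsection*{A.4 Proof of Theorem 4}

Fix $k\ge2$. We first construct two laws $\nu_0,\nu_1$ on $(0,1)$ and a number $\delta\in(0,1)$ such that
\begin{equation}\label{match}
\E_{\nu_0}\prod_{l=1}^r\big(V_{(l:r)}+\delta Z_l\big)^{j_l}=\E_{\nu_1}\prod_{l=1}^rV_{(l:r)}^{j_l}
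\qquad\text{for }r\le n,\ 0\le j_l\le k,
\end{equation}
where the $Z_l$ are IID standard normal and independent of the signals. We encode the moments in the iterated-integral series of Chen (1957) and use the accessibility argument of Krener (1974).

Consider the algebra of real polynomials in noncommuting symbols $e_0,\ldots,e_k$, with words longer than $n$ set to zero. Let $\mathfrak g$ be the Lie algebra generated by the $e_j$. Let $\mathbb G=\exp\mathfrak g$, a nilpotent Lie group, and let $d$ be its dimension. Put $v(x)=\sum_jx^je_j$. For a measure $\nu$ with masses $p_l>0$ at points $1>x_1>\cdots>x_L>0$, define
\[
\Gamma(\nu)=\exp\{p_1v(x_1)\}\cdots\exp\{p_Lv(x_L)\}\in\mathbb G .
\]
The coefficient of $e_0$ is the total mass of $\nu$. If this is one, the multinomial formula shows that the part of $\Gamma(\nu)$ of length $r$ is $\E_\nu\{v(V_{(1:r)})\cdots v(V_{(r:r)})\}/r!$.

We claim that, for each $L\le d$, there are $x_1>\cdots>x_L$ such that $p\mapsto\Gamma(\nu)$ has rank $L$ at some $p\in(0,\infty)^L$. This is trivial for $L=0$, where we put $x_0=1$. Suppose it holds for some $L<d$. A small neighborhood of $p$ is mapped onto an $L$-dimensional submanifold. The vectors $v(x)$, $0<x<x_L$, span all the $e_j$. If their left-invariant vector fields were everywhere tangent to the submanifold, all their brackets would be tangent too, forcing $L=d$. So some $v(x_{L+1})$ with $0<x_{L+1}<x_L$ fails to be tangent at some point. Appending a small positive mass at $x_{L+1}$ gives rank $L+1$, which proves the claim.

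The range of $\Gamma$ therefore has an interior point $\Gamma(\nu_0)$ in $\mathbb G$. Multiplying all masses by $s>0$ corresponds to the automorphism $e_j\mapsto se_j$, so we may take $\nu_0$ to have mass one. There is an invertible linear map $\mathcal L_\delta$ of the span of the $e_j$ with $\mathcal L_\delta v(x)=\E v(x+\delta Z_1)$ for all $x$. It extends to an automorphism of the algebra that preserves $\mathbb G$ and the coefficient of $e_0$, and it tends to the identity as $\delta\to0$. For small $\delta>0$, we thus have $\mathcal L_\delta\Gamma(\nu_0)=\Gamma(\nu_1)$ for a probability measure $\nu_1$. Comparing coefficients gives (\ref{match}).

Now let $q\ge2$ be an integer. For $b=0,1$, let $F_b$ be the law of $(I+V)/q$, where $I$ is uniform on $\{0,\ldots,q-1\}$ and $V\sim\nu_b$ is independent of $I$. Let the errors be IID $N(0,1+\delta^2/q^2)$ in model $0$ and IID $N(0,1)$ in model $1$. Both models belong to $\mathcal N$, since $\var(I/q)\ge1/16$. By (\ref{match}) with $r=1$, their values of $\sigma_V^2$ differ by $\delta^2/q^2$, and they have the same $\sigma_Y^2\le9/4$. Their values of $\rho$ therefore differ by at least $\delta^2/(5q^2)$.

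Condition on the ordered vector $\mathbf I$ of the $n$ cell labels, which has the same law in both models. Then $(Y_{[1:n]},\ldots,Y_{[n:n]})$ has the law of $(\mathbf I+\mathbf W_b)/q+\mathbf Z$, where $\mathbf Z$ is an independent standard normal vector. The vector $\mathbf W_b$ consists of independent blocks, one for each occupied cell. A cell with $r$ units contributes $(V_{(l:r)}+\delta Z_l)_{l\le r}$ under $\nu_0$ if $b=0$, and $(V_{(l:r)})_{l\le r}$ under $\nu_1$ if $b=1$. By (\ref{match}), $\mathbf W_0$ and $\mathbf W_1$ have the same moments up to degree $k$. This proves (i).

The standard normal density shifted by $u\in\R^n$ differs from its Taylor polynomial of degree $k$ in $u$ by at most $C\|u\|^{k+1}$ in $L^1$. Also, $\E\|\mathbf W_b\|^{k+1}$ is bounded independently of $q$ and $\mathbf I$. The ranking is uniform and independent of the ordered responses in both models. Hence the total variation distance between the two laws of the data for $T$ days is at most $CTq^{-k-1}$. Choose $q$ of order $T^{1/(k+1)}$ so that this is at most $1/2$. Le Cam's two-point inequality shows that the minimax risks for $\rho$ and $\sigma_V^2$ are at least $c_{k,n}T^{-2/(k+1)}$, with $c_{k,n}>0$. Since $k$ is arbitrary, (ii) follows. \qed

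\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Bhattacharya, P. K. (1974). Convergence of sample paths of normalized sums of induced order statistics. \emph{Annals of Statistics} 2, 1034--1039.
\item Chen, K.-T. (1957). Integration of paths, geometric invariants and a generalized Baker--Hausdorff formula. \emph{Annals of Mathematics} 65, 163--178.
\item Cho, J., Luo, Y. and Xiao, R. (2024). Deconvolution from two order statistics. \emph{Quantitative Economics} 15, 1065--1106.
\item Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. \emph{Journal of the Royal Statistical Society, Series B} 78, 231--252.
\item Evdokimov, K. and White, H. (2012). Some extensions of a lemma of Kotlarski. \emph{Econometric Theory} 28, 925--932.
\item Garnett, J. B. (2007). \emph{Bounded Analytic Functions}, revised first edition. Springer.
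\item Gassiat, \'E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Annals of Statistics} 50, 303--323.
\item Graubard, B. I. and Korn, E. L. (1987). Choice of column scores for testing independence in ordered $2\times K$ contingency tables. \emph{Biometrics} 43, 471--476.
\item Kim, Y., Lim, J., Choi, Y.-G., Choi, S. and Park, D. H. (2017). Regression with partially observed ranks on a covariate: distribution-guided scores for ranks. arXiv:1701.01097.
\item Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific Journal of Mathematics} 20, 69--76.
\item Krener, A. J. (1974). A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. \emph{SIAM Journal on Control} 12, 43--52.
\item Luo, Y. (2026). A tail-geometric approach to Kotlarski's lemma with order statistics. arXiv:2611.23642.
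\item Pei, Z. and Shen, Y. (2017). The devil is in the tails: regression discontinuity design with measurement error in the assignment variable. \emph{Advances in Econometrics} 38; arXiv:1609.01396.
\item Quatieri, T. F. and Oppenheim, A. V. (1981). Iterative techniques for minimum phase signal reconstruction from phase or magnitude. \emph{IEEE Transactions on Acoustics, Speech, and Signal Processing} 29, 1187--1193.
\item Rice, J. (1984). Bandwidth choice for nonparametric regression. \emph{Annals of Statistics} 12, 1215--1230.
\item Rosenblum, M. and Rovnyak, J. (1994). \emph{Topics in Hardy Classes and Univalent Functions}. Birkh\"auser.
\item Yang, S. S. (1977). General distribution theory of the concomitants of order statistics. \emph{Annals of Statistics} 5, 996--1002.
\end{list}

\end{document}
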